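# Transferring Preferences without Features: Similar-Item Lists Suffice up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an end user can transfer preferences to a recommender system without knowing any item features. In preference transfer, the user clicks $K$ distinct items whose empirical distribution should be close to their history in the Wasserstein distance. The existing guarantees require the features that the service uses, which are usually hidden. We assume that the user sees only rankings of similar items and the closest target item to each source item. We propose a randomized rule, LISTER, whose expected Wasserstein error is within an absolute constant factor of the best possible $K$ clicks, for every hidden metric that agrees with these observations. The constant does not depend on $K$, the number of items, or the dimension. The proof rests on a new merging theorem for transport problems over metrics with common rankings. LISTER is not polynomial-time, so we also give a polynomial-time variant with factor 67 and an additive sampling error.

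## 1 Introduction

A new user of a recommender system has no history and receives poor recommendations. Sato [17] proposed that users fix this themselves, by clicking $K$ items that imitate their history on another service. The algorithm of [17], PRETENDER, minimizes a distance between the two empirical distributions. For features in $[0,1]^p$, its Wasserstein error exceeds the optimum by $O(K^{-1/(p+2)})$. This controls every Lipschitz loss, so the user need not know how the service trains its model.

However, the user must know the features in which the loss is Lipschitz. A service based on collaborative filtering learns its own features and does not publish them. Sato [17, Section 4.3] leaves this case open and suggests estimating the features from the recommendation network [16]. Such estimates need distributional assumptions, because very different configurations can produce the same rankings [8]. Indeed, the metric in which all distances are equal agrees with every ranking.

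In this paper, we show that the features need not be recovered. A single lottery over sets of $K$ items, computed from the rankings, is nearly optimal for all metrics that could have produced them. This is unexpected, because the same statement is false for ordinary $k$-median clustering, where the selected points may carry arbitrary weights. There, no finite factor is possible from rankings alone [3, 6]. Equal weights make preference transfer a hard combinatorial problem, but they also make it solvable without features.

The contributions of this paper are as follows:

- We prove that similar-item lists suffice for a constant-factor guarantee, with no additive term, in every metric space and for every $K$ (Theorem 3.7). In particular, $k$-median with equal cluster sizes has constant metric distortion (Corollary 3.9).
- We prove that solutions for any number of metrics with common rankings can be merged at a constant-factor loss (Theorem 3.6).
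- We give a polynomial-time variant (Theorem 3.10), and show that no finite factor is possible for the maximum mean discrepancy (Proposition 4.1).

## 2 Problem Setting

Let $X$ be the set of $m\ge2$ candidates in the target service. Let $s_1,\dots,s_n$ be the user's source items, and let $\mu_S$ be their empirical distribution. All these points lie in a hidden pseudometric space with distance $d$. We write $W_d$ for the 1-Wasserstein distance and $\mu_A$ for the uniform distribution on $A\subseteq X$. The benchmark is
$$\mathrm{OPT}(d)=\min_{A\subseteq X,\ |A|=K}W_d(\mu_A,\mu_S).$$

> **Problem (Preference Transfer from Lists).**
>
> **Input:** For each $x\in X$, a linear order $\preceq_x$ on $X$ that starts with $x$. For each source item $s_i$, a closest candidate $\hat s_i\in X$. An integer $1\le K\le m$.
>
> **Promise:** The hidden distance is *consistent* with the lists: $u\preceq_x v$ implies $d(x,u)\le d(x,v)$.
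>
> **Output:** A set $A$ of $K$ distinct candidates such that $W_d(\mu_A,\mu_S)$ is comparable to $\mathrm{OPT}(d)$.

The order $\preceq_x$ models the list of items similar to $x$, and $\hat s_i$ models the first result of a search for $s_i$. Ties may be broken arbitrarily.

In [17], a candidate is an item together with a thumbs-up or thumbs-down label. If changing the label costs at least the diameter of the items, the item lists determine the candidate lists: first list the items with the same label, then those with the opposite label. We therefore treat $X$ as an abstract set.

This problem presents two main challenges:

- **The lists do not determine distances, even approximately.** A group of mutually similar items may be arbitrarily tight or almost as wide as the whole catalog.
- **The continuous relaxation gives no multiplicative guarantee.** Its value can be zero while $\mathrm{OPT}(d)>0$, so we must compare directly with unknown integral solutions.

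## 3 Lister

We first define LISTER (LISt-based TransfER) and then analyze it. Throughout, $\lesssim$ hides only absolute constants.

### 3.1 Formulating the Problem as Lottery Design

A *flow* $f$ assigns nonnegative masses to ordered pairs of distinct points of $X$. Its divergence and cost are
$$\operatorname{div}f=\sum_{x,x'}f(x,x')(\delta_x-\delta_{x'}),\qquad \langle f,d\rangle=\sum_{x,x'}f(x,x')\,d(x,x').$$
For $e\in\mathbb R^X$ with sum zero, let $\|e\|_d$ be the least cost of a flow with divergence $e$. This is a seminorm. By the triangle inequality, some optimal flow goes directly from the positive part of $e$ to its negative part. For distributions on $X$, we have $W_d(\mu,\mu')=\|\mu-\mu'\|_d$.

Following Anshelevich and Zhu [3], we move each source item to its closest candidate. Put
$$\nu=\frac1n\sum_i\delta_{\hat s_i},\qquad y=K\nu,\qquad \mathrm{opt}(d)=\min_{|A|=K}\|y-\mathbf 1_A\|_d .$$
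Every transport from $\mu_S$ to $X$ moves $s_i$ by at least $d(s_i,\hat s_i)$. Hence
$$W_d(\mu_S,\nu)\le\mathrm{OPT}(d),\qquad \mathrm{opt}(d)\le2K\cdot\mathrm{OPT}(d).\tag{1}$$

Let $\Pi$ be the finite set of pairs $(A,\pi)$, where $|A|=K$ and $\pi$ is a vertex of the polytope of couplings of $y$ and $\mathbf 1_A$. Then $\mathrm{opt}(d)=\min_\Pi\langle\pi,d\rangle$. LISTER finds a distribution on $\Pi$ that solves
$$\min\ \kappa\quad\text{s.t.}\quad \mathbb E\langle\pi,d\rangle\le\kappa\cdot\mathrm{opt}(d)\ \text{ for all consistent pseudometrics } d \text{ on } X.\tag{2}$$
It then samples $(A,\pi)$ and outputs $A$.

The consistent pseudometrics form a polyhedral cone, and $\mathrm{opt}$ is homogeneous and superadditive. It therefore suffices to impose the constraints on the extreme rays, so (2) is a finite linear program.

To bound its value, we will prove the reverse of superadditivity:
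$$\mathrm{opt}(d_1+\dots+d_k)\lesssim\mathrm{opt}(d_1)+\dots+\mathrm{opt}(d_k).\tag{3}$$
This is false without common lists. Take four points with $y\equiv1/2$. Each of their three pairings defines a pseudometric that is 0 within the pairs and 1 between them. Each has optimum zero, but their sum does not.

### 3.2 A Reference Metric

We first extract the geometry that all consistent metrics share. Call a metric $d$ *tame* with respect to a metric $q$ if
$$d(x,v)\le d(x,u)+16\,\frac{d(x,u)}{q(x,u)}\,q(x,v)\qquad\text{for all }x,v\text{ and all }u\ne x.\tag{4}$$
Thus, around each point, $d$ grows at most linearly in $q$. The growth may differ from one location to another.

**Lemma 3.1.** *Given the lists and an integer $N\ge1$, one can compute in time $\mathrm{poly}(m,N)$ a metric $q$ with the following property. Every consistent metric whose largest and smallest nonzero distances have ratio at most $2^N$ is tame with respect to $q$.*

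*Proof sketch.* We measure a pair by the number of doubling steps, certified by the lists, that lead from it to the whole space. Frink's lemma turns this count into a metric. The full proof is in Appendix A. ∎

None of the constants below depends on $N$. The continuous optimization step of [17] can now be carried out in $q$. Let $\mathcal P=\{w\in[0,1]^X:\sum_xw(x)=K\}$.

**Proposition 3.2.** *Let $z\in\mathbb R^X$ have sum $K$, and let $w$ minimize $\|z-w\|_q$ over $\mathcal P$. For every tame $d$,*
$$\|z-w\|_d\le33\min_{w^*\in\mathcal P}\|z-w^*\|_d .$$
*If $z$ is integral, a minimizer of the form $w=\mathbf 1_A$ can be found in polynomial time.*

*Proof sketch.* We compare the two optimal flows along alternating paths and apply (4). The full proof is in Appendix B. ∎

It remains to round $y$ to an integer vector. This is the main difficulty.

### 3.3 Merging Solutions for Different Metrics

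In this section, Lipschitz constants refer to $q$. For a penalty function $r:X\to\mathbb R_{\ge0}$ and any $e\in\mathbb R^X$, define the truncated transport cost
$$T_r(e)=\min\Big\{\langle f,q\rangle+\sum_xr(x)|\beta(x)|\ :\ e=\operatorname{div}f+\beta\Big\}.$$
This is a seminorm. It is a minimum-cost flow problem with one extra vertex, so it has an integral optimum when $e$ is integral.

We first split a tame metric into such truncated costs.

**Lemma 3.3.** *Let $d\ge q$ be tame. There is a finite multiset $\mathcal R$ of nonnegative 1-Lipschitz functions, whose sum is constant on $X$, such that*
$$\tfrac16\,d(x,x')\le\sum_{r\in\mathcal R}\min\{q(x,x'),r(x)\}\le33\,d(x,x').$$
*Moreover, $\sum_{r\in\mathcal R}T_r(e)\le66\|e\|_d$ whenever $e$ has sum zero.*

The proof is in Appendix C.

Now let $r_1,\dots,r_M$ be any nonnegative 1-Lipschitz functions with constant sum. At each $x$, sort their values in decreasing order and pad the sequence with zeros. For $j\ge0$, define

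- $R_j(x)$, the $4^j$-th value;
- $H_j(x)$, the sum of all values after the $4^j$-th;
- $\rho_j(x)=(R_j(x)-2R_{j+2}(x))^+$.

These functions vanish for large $j$. The function $R_j$ is 1-Lipschitz and $\rho_j$ is 3-Lipschitz. Because the total sum is constant, $H_j$ is $4^j$-Lipschitz.

We merge in two steps. The first combines solutions from different locations into one solution for each level $j$.

**Proposition 3.4.** *For any $y\in\mathbb R^X$ and $z_1,\dots,z_M\in\mathbb Z^X$, there are $\zeta_1,\zeta_2,\dots\in\mathbb Z^X$ such that*
$$\sum_{j\ge1}4^j\,T_{\rho_j}(y-\zeta_j)\lesssim\sum_{\omega=1}^MT_{r_\omega}(y-z_\omega).$$

*Proof sketch.* At level $j$, each point copies a solution whose penalty has rank about $4^j$ there. Nearby points make correlated choices, and each solution is used at a given point on at most five levels. The full proof is in Appendix D. ∎

The second step combines the levels.

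**Proposition 3.5.** *Let $D$ be a metric with $D(x,x')\le\sum_\omega\min\{q(x,x'),r_\omega(x)\}$. Let $\zeta_0,\zeta_1,\dots\in\mathbb Z^X$, where $\zeta_0$ has the same sum as $y$. There is $z\in\mathbb Z^X$ with that sum such that*
$$\|y-z\|_D\lesssim\|y-\zeta_0\|_q+\sum_{j\ge1}4^j\,T_{\rho_j}(y-\zeta_j).$$

*Proof sketch.* Each point switches to a finer solution when its value of $H_j$ has roughly halved. We keep only the short-range part of each switch, which can be chosen integral. The errors then telescope. The full proof is in Appendix E. ∎

Combining these results gives the merging theorem.

**Theorem 3.6.** *Let $d_1,\dots,d_k$ be metrics consistent with the same lists, and let $D=\sum_id_i$. Let $y\in\mathbb R^X$ and $z_1,\dots,z_k\in\mathbb Z^X$ all have the same sum. There is $z\in\mathbb Z^X$ with that sum such that*
$$\|y-z\|_D\lesssim\sum_i\|y-z_i\|_{d_i}.\tag{5}$$
*Moreover, every $e$ with sum zero satisfies*
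$$\|e\|_D\lesssim\sum_i\|e\|_{d_i}.\tag{6}$$

*Proof.* Apply Lemma 3.1 with $N$ large enough for all $d_i$. Multiply the $d_i$ by a common factor so that $d_i\ge q$. Pool the multisets given by Lemma 3.3, and attach $z_i$ to each function that comes from $d_i$. The right-hand side of Proposition 3.4 is then at most $66\sum_i\|y-z_i\|_{d_i}$.

Apply Proposition 3.5 to the metric $D/6$, with $\zeta_0=z_1$. Since $\|y-z_1\|_q\le\|y-z_1\|_{d_1}$, we obtain (5).

For (6), apply (5) to $y=\varepsilon e$ and $z_i=0$. The resulting $\|z\|_D$ tends to zero with $\varepsilon$. A nonzero integer vector has norm at least the smallest distance in $D$, so $z=0$ for small $\varepsilon$. ∎

### 3.4 Guarantee for Lister

**Theorem 3.7.** *There is an absolute constant $C$ such that, for every input and every hidden pseudometric $d$ that agrees with it, the output of LISTER satisfies*
$$\mathbb E\,W_d(\mu_A,\mu_S)\le C\cdot\mathrm{OPT}(d).$$

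*Proof.* We first prove (3). Adding $\varepsilon$ to all distances between distinct points preserves consistency. By continuity, we may therefore assume that the $d_i$ are metrics.

Let $A_i$ attain $\mathrm{opt}(d_i)$, and put $D=\sum_id_i$ and $\Sigma=\sum_i\mathrm{opt}(d_i)$. By (5), there is an integer vector $z$ with sum $K$ and $\|y-z\|_D\lesssim\Sigma$. Choose $q$ for which all $d_i$ are tame, and let $A$ be given by Proposition 3.2 for $z$. By (6),
$$\|z-\mathbf 1_A\|_D\lesssim\sum_i\|z-\mathbf 1_A\|_{d_i}\le33\sum_i\|z-\mathbf 1_{A_i}\|_{d_i}\le33\big(\|z-y\|_D+\Sigma\big)\lesssim\Sigma .$$
The triangle inequality gives (3), with some absolute constant $C_1$.

Suppose that no distribution satisfies (2) with $\kappa=C_1$. By compactness, finitely many constraints $d_1,\dots,d_k$ are already infeasible. The minimax theorem gives $t_i\ge0$ such that
$$\sum_it_i\big(\langle\pi,d_i\rangle-C_1\mathrm{opt}(d_i)\big)>0\qquad\text{for all }(A,\pi)\in\Pi .$$
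Thus $\mathrm{opt}(\sum_it_id_i)>C_1\sum_i\mathrm{opt}(t_id_i)$, which contradicts (3).

So the value of (2) is at most $C_1$. By (1), the theorem holds with $C=2C_1+1$. ∎

As in [17], Kantorovich–Rubinstein duality turns this into a guarantee for the trained model.

**Corollary 3.8.** *Suppose that the loss of every model available to the service is $L$-Lipschitz with respect to $d$. However the service trains its model on $A$,*
$$\mathbb E\,\big|\text{mean loss on the source items}-\text{mean loss on }A\big|\le CL\cdot\mathrm{OPT}(d).$$

The rule also outputs the coupling, which gives a result about clustering.

**Corollary 3.9.** *Suppose that each of $n$ points in a hidden metric space ranks the others by distance, and that $K$ divides $n$. From the rankings alone, one can randomly choose $K$ distinct centers and assign exactly $n/K$ points to each, with expected total distance at most an absolute constant times that of the best such clustering.*

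*Proof.* Apply (2) with $y\equiv K/n$. After multiplication by $n/K$, the vertex couplings are integral assignments. ∎

### 3.5 A Polynomial-Time Variant

If an additive error is acceptable, one flow computation can replace (2):

1. **Reference Metric.** Compute $q$ by Lemma 3.1, with parameter $N+1$.
2. **Random Selection.** Draw $K$ independent samples from $\nu$, and let $z$ be their vector of counts. If $K\nu$ is integral, use $z=K\nu$ instead.
3. **Postprocessing.** Output a set $A$ of size $K$ that minimizes $\|z-\mathbf 1_A\|_q$.

**Theorem 3.10.** *This variant runs in time $\mathrm{poly}(m,n,N)$ and satisfies*
$$W_d(\mu_A,\mu_S)\le67\,\mathrm{OPT}(d)+34\,W_d(z/K,\nu)+33\cdot2^{-N}\operatorname{diam}_d(X).$$
*The middle term vanishes when $n$ divides $K$. Its expectation is $O_p(K^{-1/p})$ when $d$ is the Euclidean distance between hidden features in $[0,1]^p$ with $p\ge3$, where the constant depends only on $p$.*

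*Proof.* Let $A^*$ be optimal and $\varepsilon=2^{-N}\operatorname{diam}_d(X)$. We may assume $\varepsilon>0$. Adding $\varepsilon$ to the distances between distinct candidates gives a tame metric and changes Wasserstein distances by at most $\varepsilon$. Proposition 3.2 and (1) give
$$W_d(\mu_A,z/K)\le33\big(W_d(\mu_{A^*},z/K)+\varepsilon\big)\le33\big(2\,\mathrm{OPT}(d)+W_d(z/K,\nu)+\varepsilon\big).$$
Now add $W_d(z/K,\mu_S)\le W_d(z/K,\nu)+\mathrm{OPT}(d)$.

The last claim is the known bound that $K$ independent samples from any distribution on $[0,1]^p$, $p\ge3$, have expected 1-Wasserstein error at most $C_pK^{-1/p}$ [9]. ∎

## 4 Discussions

### 4.1 Discussion on Variants

With known features, the maximum mean discrepancy (MMD) has a better rate than the Wasserstein distance [17]. With hidden features, it has no counterpart of Theorem 3.7.

**Proposition 4.1.** *For MMD with the kernel $e^{-(x-x')^2/2}$, no rule based on the lists has a finite approximation factor, even for $K=1$ and one-dimensional features.*

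*Proof.* Place four candidates at $\varepsilon(0,0.5,0.6,1)$ or at $\varepsilon(0,0.4,0.5,1)$. The two configurations admit the same lists. Let $\mu_S$ be uniform on the two endpoints.

Expanding the kernel shows that the squared MMD equals the squared difference of the means plus $O(\varepsilon^4)$. The candidate at $\varepsilon/2$ therefore has error $O(\varepsilon^2)$, and every other candidate has error $\Omega(\varepsilon)$. In one of the configurations, the rule misses that candidate with probability at least $1/2$. Let $\varepsilon\to0$. ∎

### 4.2 A Constant Factor is Necessary

A standard example from metric voting [2] shows that $C\ge2$. Take $K=1$, candidates at $0$ and $2$, and source items at $\{0,1\}$ or at $\{1,2\}$. With suitable tie-breaking, the inputs are identical. The two candidates cost $1/2$ and $3/2$, in opposite orders. Every rule thus has expected cost at least 1 in one case.

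### 4.3 Limitations

We assume complete lists, and short lists do not suffice. In the four-point example of Section 3.1, replace each point by many identical candidates. Short lists then reveal nothing about the pairing. Each pairing has optimum zero, while every choice of two candidates has positive cost for some pairing.

The constant in Theorem 3.7 is large, and the guarantee holds in expectation. We do not know whether it can be achieved deterministically, or in polynomial time without the additive terms of Theorem 3.10. As in [17], the two labels of an item count as separate candidates. We have not evaluated the methods experimentally.

## 5 Related Work

### 5.1 Preference Transfer and Feature Recovery

The problem, its formulation as distance minimization, and the loss bound behind Corollary 3.8 are due to Sato [17]. Recovering features from comparisons has been studied in ordinal embedding [8, 15] and in user-side recommender systems [16]. Recovery results assume that the items fill a Euclidean domain densely enough. Our guarantee holds for every finite configuration, including those that cannot be recovered.

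### 5.2 Metric Distortion

The worst-case ratio achievable from rankings is known as metric distortion. Burkhardt et al. [6] study clustering with the same rankings as ours. They show that constant distortion for ordinary $k$-median requires $\Omega(2^k\log n)$ centers when distances cannot be queried. Corollary 3.9 uses exactly $k$ centers and no queries, for the objective with equal cluster sizes.

Anshelevich and Zhu [3] obtain factor 3 for general assignment problems when the numerical distances between candidates are known. We need only their order. When candidates provide no rankings, even minimum-cost matching has distortion $\Omega(\log n)$ [1]; see [7] for recent upper bounds. For spanning trees, Ghassemi et al. [11] obtain constant distortion in each fixed doubling dimension.

### 5.3 Simultaneous Optimization

The closest precedents for Theorem 3.6 are K-divisibility in interpolation theory [4] and network design for all concave costs at once [12, 13]. We borrow their ideas of splitting a concave function into truncations and combining solutions across scales. Our setting adds two difficulties. The relevant scales vary with the location, and the object being merged is an integer vector.

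Condition (4) is a form of quasisymmetry [18]. Appendix D uses correlated sampling [14] in the form of exponential clocks [5].

## 6 Conclusion

In this paper, we made the following contributions.

- We formulated preference transfer with hidden features in terms of similar-item lists (Section 2).
- We proved a merging theorem for metrics with common lists (Section 3.3).
- We showed that the lists suffice to match the best fully informed selection up to an absolute constant (Section 3.4), and gave a polynomial-time variant (Section 3.5).
- We showed that the guarantee fails for MMD and for short lists (Section 4).

## A Proof of Lemma 3.1

We use **Frink's lemma** [10]. Let $q_0$ be symmetric, zero on the diagonal and positive off it, with $q_0(a,c)\le2\max\{q_0(a,b),q_0(b,c)\}$. Then its shortest-path metric $q$ satisfies $q_0/4\le q\le q_0$.

**Construction.** Put $B(a,b)=\{u:u\preceq_ab\}$. Form a directed graph whose vertices are the two-element subsets of $X$. For each ordered pair of distinct points $(a,b)$, add

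- a *short* arc of length 1 from $\{a,b\}$ to each pair contained in $B(a,b)$;
- a *long* arc of length $N+1$ from $\{a,b\}$ to $\{a,b^+\}$, if $b$ has a successor $b^+$ in the list of $a$.

Fix a pair $e_\top$ consisting of a point and the last entry of its list. Every pair $e$ can reach $e_\top$. Let $\ell(e)\le m(N+1)$ be the graph distance from $e$ to $e_\top$, and put $q_0(e)=2^{-\ell(e)}$.

Take distinct $a,b,c$, and assume by symmetry that $a\preceq_bc$. There is a short arc from $\{b,c\}$ to $\{a,c\}$, so $q_0(a,c)\le2q_0(b,c)$. Frink's lemma now gives a metric $q$, computable in polynomial time.

**Tameness.** Let $d$ be as in the lemma. If $v\preceq_xu$, then (4) is immediate. Assume $u\preceq_xv$. It suffices to show
$$d(x,v)\,2^{\ell(\{x,v\})}\le4\,d(x,u)\,2^{\ell(\{x,u\})}.\tag{7}$$

Take a shortest path $e_0=\{x,u\},e_1,\dots,e_k=e_\top$. Let $L_j$ be the length of its first $j$ arcs, so $\ell(e_j)=\ell(e_0)-L_j$.

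Along an arc of length $\lambda$ from $e$ to $e'$, we have $d(e')\le2^\lambda d(e)$. Also, both points of $e'$ are within $2^{\lambda-1}d(e)$ of a point of $e$. By induction, $d(e_j)\le2^{L_j}d(e_0)$, and both points of $e_j$ are within $2^{L_j}d(e_0)$ of $x$.

*Case 1: some $e_j\subseteq B(x,v)$ can be written as $\{a,b\}$ with $v\in B(a,b)$.* Then $d(x,v)\le d(x,a)+d(a,b)\le2^{L_j+1}d(e_0)$. Also $\ell(\{x,v\})\le1+\ell(e_j)$. This gives (7).

*Case 2: there is no such $e_j$.* Then $e_\top\not\subseteq B(x,v)$. Let $j\ge1$ be the first index with $e_j\not\subseteq B(x,v)$. A point of $e_j$ comes after $v$ in the list of $x$, so $d(x,v)\le2^{L_j}d(e_0)$.

If the arc into $e_j$ is short, then $\{x,v\}\to e_{j-1}\to e_j$ consists of two short arcs. If it is the long arc $\{a,b\}\to\{a,b^+\}$, then $v\notin B(a,b)$, so $b^+\preceq_av$. In that case $\{x,v\}\to\{a,v\}\to e_j$ consists of two short arcs. Either way, $\ell(\{x,v\})\le2+\ell(e_j)$, which gives (7). ∎

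## B Proof of Proposition 3.2

The minimization is a minimum-cost flow problem in which each candidate can absorb at most one unit. This proves the claim about integrality.

Let $f$ be a $q$-optimal flow with divergence $z-w$. For $w^*\in\mathcal P$, let $f^*$ be a $d$-optimal flow with divergence $z-w^*$. Superimpose $f$ and the reverse of $f^*$, keeping their arcs separate. The result has divergence $w^*-w$. Decompose it into weighted cycles and simple paths.

Each path runs from a point $a$ with $w(a)<w^*(a)$ to a point $b$ with $w(b)>w^*(b)$. Let $Q$ and $Q^*$ be the total $q$-lengths of its arcs from $f$ and from $f^*$.

For small $\varepsilon>0$, subtract $\varepsilon$ from $f$ on the first kind of arcs, and add $\varepsilon$ on the second kind, in their original direction. The new flow has divergence $z-(w+\varepsilon\delta_a-\varepsilon\delta_b)$, and the vector in parentheses lies in $\mathcal P$. Optimality gives $Q\le Q^*$. In particular, $Q^*>0$.

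Among the arcs of the path that come from $f^*$, let $(x,u)$ minimize $\sigma=d(x,u)/q(x,u)$. Applying (4) at $x$ and at $u$,
$$d(a,b)\le3d(x,u)+16\sigma\big(q(a,x)+q(u,b)\big)\le16\sigma(Q+Q^*)\le32\sigma Q^*.$$
This is at most 32 times the total $d$-length of the path's arcs from $f^*$. Summing over the weighted paths gives $\|w^*-w\|_d\le32\|z-w^*\|_d$. The triangle inequality finishes the proof. ∎

## C Proof of Lemma 3.3

For $\lambda\ge0$, put
$$\Phi_\lambda(x)=\max_{u,v\in X}\big(d(u,v)-\lambda q(x,u)-\lambda q(x,v)\big).$$
This function is nonnegative and $2\lambda$-Lipschitz in $x$. It is convex and nonincreasing in $\lambda$. It is constant in $x$ at $\lambda=0$, and it vanishes for large $\lambda$.

Let $\lambda_0=0$ and $\lambda_j=2^{j-1}$ for $j\ge1$. For each $j\ge0$, include in $\mathcal R$ exactly $\lambda_{j+1}-\lambda_j$ copies of
$$r^{(j)}=\frac{\Phi_{\lambda_j}-\Phi_{\lambda_{j+1}}}{6(\lambda_{j+1}-\lambda_j)},$$
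omitting functions that are identically zero. These functions are nonnegative and 1-Lipschitz, and their sum is the constant $\Phi_0/6$.

Fix $x\ne x'$ and put $l=q(x,x')$. By convexity, $r^{(j)}(x)$ is nonincreasing in $j$. Hence
$$\sum_{r\in\mathcal R}\min\{l,r(x)\}=\min_j\Big(\lambda_jl+\tfrac16\Phi_{\lambda_j}(x)\Big).$$
The lower bound follows from $\Phi_\lambda(x)\ge d(x,x')-\lambda l$.

For the upper bound, put $\sigma=d(x,x')/l\ge1$ and choose $\lambda_j\in[16\sigma,32\sigma)$. By (4),
$$d(u,v)\le2d(x,x')+16\sigma\big(q(x,u)+q(x,v)\big).$$
So $\Phi_{\lambda_j}(x)\le2d(x,x')$, and the sum is at most $33d(x,x')$.

Finally, take a $d$-optimal flow with divergence $e$. In $T_r$, we may keep an arc $(x,x')$ or pay the penalties at both ends. The cheaper option costs at most $\min\{l,r(x)\}+\min\{l,r(x')\}$ per unit of mass. Summing over $r$ and over the arcs gives $66\|e\|_d$. ∎

## D Proof of Proposition 3.4

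Fix a level $j\ge1$. Define weights
$$w_\omega(x)=\Big(\tfrac12\rho_j(x)-\operatorname{dist}\big(r_\omega(x),[R_j(x),R_{j-1}(x)]\big)\Big)^+,\qquad Z(x)=\sum_\omega w_\omega(x).$$
Each weight is 4-Lipschitz. If $w_\omega(x)>0$, then at the point $x$,
$$R_j>2R_{j+2},\qquad \tfrac12R_j+R_{j+2}<r_\omega<2R_{j-1}.\tag{8}$$
The weights have the following properties at each point.

(a) We have $w_\omega\le r_\omega$, and fewer than $4^{j+2}$ weights are positive. Both follow from (8).

(b) We have $Z\ge4^{j-1}\rho_j$, because the functions of ranks $4^{j-1},\dots,4^j$ have weight $\rho_j/2$. Hence $w_\omega/Z\le2\cdot4^{-j}$ wherever $\rho_j>0$.

(c) A given $\omega$ has positive weight on at most five levels. Indeed, if $j_1<\dots<j_6$ were such levels, (8) would give
$$r_\omega>R_{j_1+2}\ge R_{j_3}>2R_{j_3+2}\ge2R_{j_6-1}>r_\omega .$$

**Sampling.** Draw independent exponential variables $E_\omega$ of rate 1. Each $x$ with $\rho_j(x)>0$ chooses the index that minimizes $E_\omega/w_\omega(x)$. Let $X_\omega$ be the set of points that choose $\omega$, so $\Pr[x\in X_\omega]=w_\omega(x)/Z(x)$. Put $\zeta_j=z_\omega$ on $X_\omega$, and $\zeta_j=0$ where $\rho_j=0$.

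Let $\rho_j(x)>0$ and $l=q(x,x')$. Both $x$ and $x'$ choose $\omega$ if
$$\frac{E_\omega}{\min\{w_\omega(x),w_\omega(x')\}}<\frac{E_\tau}{\max\{w_\tau(x),w_\tau(x')\}}\qquad\text{for all }\tau\ne\omega .$$
By (a) and the Lipschitz bound, this event has probability at least
$$\frac{\min\{w_\omega(x),w_\omega(x')\}}{\sum_\tau\max\{w_\tau(x),w_\tau(x')\}}\ge\frac{w_\omega(x)-4l}{Z(x)+4^{j+3}l}.$$
Using (b), we obtain
$$\rho_j(x)\Pr[x\in X_\omega,\ x'\notin X_\omega]\le\frac{\rho_j(x)}{Z(x)}\Big(4l+\frac{w_\omega(x)}{Z(x)}4^{j+3}l\Big)\lesssim4^{-j}l.\tag{9}$$

**Cost.** Let $y-z_\omega=\operatorname{div}f_\omega+\beta_\omega$ attain $T_{r_\omega}(y-z_\omega)$. Coordinates with $\rho_j=0$ carry no penalty, so
$$T_{\rho_j}(y-\zeta_j)\le\sum_\omega T_{\rho_j}\big((y-z_\omega)\mathbf 1_{X_\omega}\big).$$
To bound the term for $\omega$, keep the arcs of $f_\omega$ inside $X_\omega$. Pay the penalty for $\beta_\omega$ on $X_\omega$, and at the inner end of each arc with exactly one end in $X_\omega$. After multiplication by $4^j$, the expected charges are as follows.

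- The entry $\beta_\omega(x)$ costs at most $4r_\omega(x)|\beta_\omega(x)|$, by (a) and (b). It costs nothing if $w_\omega(x)=0$.
- An arc $(x,x')$ costs $O(q(x,x'))$ per unit of mass, by (b) and (9). It costs nothing if $w_\omega(x)=w_\omega(x')=0$.

By (c), each entry is charged on at most five levels and each arc on at most ten. The claimed inequality therefore holds in expectation, and hence for some outcome. ∎

## E Proof of Proposition 3.5

**Stopping levels.** Put
$$G_j=H_j-\tfrac12H_{j+1},\qquad G_j'=\max\{G_{j+1},\tfrac12G_j\}.$$
Then $H_j/2\le G_j\le H_j$. Counting the values between consecutive ranks gives $H_j-H_{j+1}\le3\cdot4^jR_j$ and $H_{j+1}-H_{j+2}\ge12\cdot4^jR_{j+2}$. Hence
$$G_j-G_{j+1}\le3\cdot4^j\rho_j.\tag{10}$$

Draw one uniform $\theta\in[0,1)$. Every point *stops* at level 0. A point $x$ stops at level $j\ge1$ if $G_j(x)>0$ and
$$\lfloor\theta+\log_2G_j(x)\rfloor>\lfloor\theta+\log_2G_j'(x)\rfloor .$$
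We need three facts about this rule.

(i) *For $j\ge1$, $H_j(x)\Pr[x\text{ stops at }j]\le12\cdot4^j\rho_j(x)$.*

If $G_j(x)>0$, the probability is $(\log_2(G_j/G_j'))^+\le2(G_j-G_{j+1})^+/G_j$. Now apply (10).

(ii) *For $j\ge1$, $H_j(x)\Pr[\text{exactly one of }x,x'\text{ stops at }j]\lesssim4^jq(x,x')$.*

Both $G_j$ and $G_j'$ are $12\cdot4^j$-Lipschitz and are at least $H_j(x)/4$ at $x$. The claim is trivial if $12\cdot4^jq(x,x')\ge H_j(x)/8$. Otherwise both are at least $H_j(x)/8>0$ at $x'$. Their logarithms then change by $O(4^jq(x,x')/H_j(x))$ between $x$ and $x'$. This also bounds the probability that either floor changes.

(iii) *Suppose that $x$ stops at $j$. If its next stop is $j'$, then $H_{j+1}(x)\le4H_{j'}(x)$. If it has no further stop, then $H_{j+1}(x)=0$.*

Assume $H_{j+1}(x)>0$. At any level $k\ge1$ where $G_k(x)>0$ and $x$ does not stop, we have $G_{k+1}(x)>G_k(x)/2$, and $\lfloor\theta+\log_2G_{k+1}(x)\rfloor\ge\lfloor\theta+\log_2G_k(x)\rfloor$. Since $G_k$ eventually vanishes, a next stop $j'$ exists, and $G_{j+1}(x)<2G_{j'}(x)$. The claim follows.

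**A tree of groups.** At each level $j$, partition the points that stop at $j$ according to their sets of stops in $\{0,\dots,j\}$. Call the parts *groups*, and regard groups at different levels as distinct. The root is the group $X$ at level 0. The parent of any other group is the group that contains it at its preceding stop. The children of a group are disjoint.

For $j\ge1$, let $y-\zeta_j=\operatorname{div}f_j+\beta_j$ attain $T_{\rho_j}(y-\zeta_j)$. Let $f_0$ attain $\|y-\zeta_0\|_q$. For a group $U$ at level $j$, let $\alpha_U$ be the divergence of the arcs of $f_j$ with both ends in $U$. Put
$$\beta_U=(y-\zeta_j)\mathbf 1_U-\alpha_U,\qquad c_U=4^j\|\alpha_U\|_q+\sum_{x\in U}H_j(x)|\beta_U(x)|.$$
At the root, $\alpha_U=y-\zeta_0$ and $c_U=\|y-\zeta_0\|_q$.

For $j\ge1$ and $x\in U$, the value $|\beta_U(x)|$ is at most $|\beta_j(x)|$ plus the mass of the arcs joining $x$ to points outside $U$. The ends of such an arc disagree about stopping at some level $k\le j$. By (ii) and $H_j\le H_k$, the expected penalty of an arc of $q$-length $l$ is $O(\sum_{k\le j}4^kl)=O(4^jl)$ per unit of mass. Fact (i) bounds the expected penalty of $\beta_j$. We can therefore fix $\theta$ such that
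$$\sum_Uc_U\lesssim\|y-\zeta_0\|_q+\sum_{j\ge1}4^jT_{\rho_j}(y-\zeta_j).\tag{11}$$

**Integral corrections.** Fix a group $U$ at level $j$, and let $V$ range over its children. Put
$$a_U=\alpha_U-\sum_V\alpha_V,\qquad \bar c_U=c_U+\sum_Vc_V .$$
Define a penalty $P_U$ and an integer vector $v_U$ on $U$ as follows. On a child at level $j'$, let $P_U=H_{j'}$ and $v_U=\zeta_{j'}-\zeta_j$. On the rest of $U$, let both be zero.

On a child $V$, we have $v_U-a_U=\beta_U-\beta_V$ and $P_U\le H_j$. Hence
$$4^j\|a_U\|_q+\sum_{x\in U}P_U(x)|v_U(x)-a_U(x)|\le\bar c_U.\tag{12}$$

The vector $a_U$ has sum zero and is supported on $U$. Minimizing the left-hand side of (12) over all such vectors is a truncated transport problem on $U$ with integral demands $v_U$. So (12) also holds with $a_U$ replaced by some *integer* vector $u_U$ with sum zero and support in $U$. The difference $\gamma_U=a_U-u_U$ satisfies
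$$4^j\|\gamma_U\|_q+\sum_{x\in U}P_U(x)|\gamma_U(x)|\le2\bar c_U .$$

For $x\in U$, the hypothesis on $D$ and fact (iii) give
$$D(x,x')\le4^{j+1}q(x,x')+H_{j+1}(x)\le4\big(4^jq(x,x')+P_U(x)\big).$$
Apply this to a $q$-optimal flow that goes directly from the positive part of $\gamma_U$ to its negative part. Each $x$ sends at most $|\gamma_U(x)|$, so $\|\gamma_U\|_D\le8\bar c_U$.

**Telescoping.** Let $z=\zeta_0+\sum_Uu_U$. This is an integer vector with the same sum as $y$. The vectors $a_U$ telescope over the tree to $y-\zeta_0$, so $y-z=\sum_U\gamma_U$. Therefore
$$\|y-z\|_D\le8\sum_U\bar c_U\le16\sum_Uc_U ,$$
and (11) completes the proof. ∎
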